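# Convex Statistical Functionals, the Plug-in Estimator and the Jackknife

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a convex statistical functional, meaning here a supremum of integrals of uniformly bounded functions. We compare the plug-in estimator $T(F_n)$ at a population $F$ with arbitrary bounded estimators. The latter are judged by their maximum bias over all distributions within $n^{-1/2}$ of $F$, in a metric, such as the sup norm, in which $F_n$ converges at that rate.

If some estimator has bias $O(n^{-\beta})$ with $0<\beta<1/2$, then $T(F_n)$ has error $O((\log n/n)^{\beta})$. If some estimator has bias $O(n^{-1/2}(\log n)^{-q})$ with $q>5/2$, then the bias of $T(F_n)$ must have the form $(c+o(1))n^{-1/2}$, where $c$ may be positive. If in the second case $T$ also has a nonzero influence curve at $F$, then a fixed jackknife based on quarter-samples is asymptotically normal and efficient, obeys the law of the iterated logarithm, and has a weakly consistent variance estimator. No Fréchet or Hadamard differentiability of $T$ is assumed, and the functions defining $T$ need not form a Donsker class. Convexity cannot be dropped.

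*Keywords:* Convex functional, influence curve, bias reduction, generalized jackknife, local minimax risk, moment matching, law of iterated logarithm.

## 1. Introduction

Let $X_1,\ldots,X_n$ be i.i.d. from $F$, with empirical distribution $F_n$, and let $\theta=T(F)$ be the parameter of interest. In the approach of von Mises (1947), one estimates $\theta$ by $T(F_n)$ and uses a differential of $T$ to prove

$$n^{1/2}[T(F_n)-T(F)]\to_d N(0,\sigma^2). \tag{1.1}$$

The variance is then estimated by the jackknife. Shao (1988) derived (1.1), the law of the iterated logarithm (LIL) and jackknife consistency from weakened forms of Fréchet differentiability, using metrics $\rho$ with $\rho(F_n,F)=O_p(n^{-1/2})$. See also Parr (1985), Shao (1993) and Jourdain and Tse (2021).

Such results give sufficient conditions. When the conditions fail, they do not say whether $\theta$ is hard to estimate or whether the plug-in estimator and the jackknife are the wrong tools. This paper answers that question, up to logarithmic factors, for functionals of the form

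$$T(G)=\sup_{f\in\mathcal F}\int f\,dG,\qquad |f|\le 1\ \text{ for all } f\in\mathcal F. \tag{1.2}$$

Up to sign and scale, these include the optimal value of every stochastic program with bounded loss, transport costs with bounded continuous cost on compact spaces, and bounded integral probability metrics.

Let $B_n$ be the smallest maximum bias that a bounded estimator can have over a nonparametric $n^{-1/2}$-neighborhood of $F$ (Definition 2.2). We prove the following at every $F$.

(a) If $B_n=O(n^{-\beta})$ with $0<\beta\le 1/2$, then $T(F_n)$ attains the rate $n^{-\beta}$ up to a power of $\log n$.

(b) If $B_n=O(n^{-1/2}(\log n)^{-q})$ with $q>5/2$, then $n^{1/2}[ET(F_n)-T(F)]$ has a finite limit $c\ge0$.

(c) If in (b) $T$ has a nonzero influence curve at $F$, then (1.1) holds with limit $N(c,\sigma^2)$. Twice $T(F_n)$ minus the average of $T$ over quarter-samples is then efficient, and the same quarter-samples give a consistent standard error.

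Thus, for convex functionals, the existence of any nearly unbiased estimator can replace the usual control of the von Mises remainder. That estimator need not be known.

The closest earlier results treat special functionals. For entropy and power sums on large alphabets, an optimal estimator with $n$ observations performs like the plug-in estimator with $n\log n$ observations (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Hao and Orlitsky (2019) obtained such a gain at each distribution for additive Lipschitz functionals. Liang (2019) and Niles-Weed and Rigollet (2022) proved that plug-in rates are minimax up to logarithms for Hölder and Wasserstein distances.

For general bounded losses, Shalev-Shwartz et al. (2010) bounded the error of the empirical optimal value in terms of the regret of any learning rule, at the cost of a power of $n$. Yang and Yuan (2026) compare the plug-in rule with the local minimax risk for a different loss, the regret in linear stochastic optimization. The classical limit theory for optimal values rests on a functional central limit theorem for $\mathcal F$ (Shapiro, 1991). General methods of bias reduction rest on higher-order smoothness (Koltchinskii and Zhilova, 2021; Chang and Kuchibhotla, 2026).

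Our proofs use priors with matching moments, an idea taken from Lepski, Nemirovski and Spokoiny (1999) and from the large-alphabet papers above. The new step compares the empirical distribution of a large sample with that of a smaller sample diluted by $F$. After a small perturbation, no estimator based on suitably fewer observations can tell these two random populations apart. Convexity turns this fact into a recursion for the bias of $T(F_n)$.

Section 2 treats $T(F_n)$ and Section 3 the jackknife. The longer proofs are in Section 4.

## 2. Convexity and asymptotic properties of $T(F_n)$

Let $\mathbf F$ be the set of all probability measures on a measurable space $\mathcal X$, and fix $F\in\mathbf F$. Write $Gf=\int f\,dG$, and let $\delta_x$ be the point mass at $x$.

**Definition 2.1.** A functional $T$ on $\mathbf F$ is called *convex* if it has the form (1.2) for a nonempty class $\mathcal F$ of measurable functions.

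Let $\rho(G,H)=\sup_{g\in\mathcal G}|Gg-Hg|$, where $\mathcal G$ is a class of measurable functions with $|g|\le1$. Throughout we assume that

$$E\rho(F_n,F)\le\kappa n^{-1/2}\quad\text{for all } n \tag{2.1}$$

with a constant $\kappa$. Examples are the sup norm for distribution functions on $\mathbf R^d$, one half of Shao's metric $\|\ \|_1+\|\ \|_\infty$ on $[0,1]$, and $\rho\equiv0$. No relation between $\mathcal G$ and $\mathcal F$ is required.

We also assume that $T$ and $\rho(\cdot,F)$, evaluated at mixtures of $F$ and finitely many point masses, are measurable in the locations of the masses. This is automatic for countable classes.

**Definition 2.2.** Let $U_n=\{G\in\mathbf F:\rho(G,F)\le n^{-1/2}\}$. The local minimax bias and the local minimax risk at $F$ are

$$B_n=\inf_{t_n}\sup_{G\in U_n}|E_Gt_n-T(G)|,\qquad R_n=\inf_{t_n}\sup_{G\in U_n}E_G|t_n-T(G)|,$$

where $t_n$ ranges over the measurable functions from $\mathcal X^n$ to $[-3,3]$.

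Both sequences are nonincreasing, and $B_n\le R_n$. The estimators $t_n$ may depend on $F$. For $\rho\equiv0$, $R_n$ is the usual minimax risk over $\mathbf F$.

Let $b_n=ET(F_n)-T(F)$. For convex $T$ we have $0\le b_n\le2$. The sequence $b_n$ is nonincreasing, because $F_{n+1}$ is the average of its delete-one versions. By the Efron–Stein inequality,

$$b_n\le E|T(F_n)-T(F)|\le b_n+n^{-1/2}. \tag{2.2}$$

**Theorem 2.1.** Let $T$ be convex and $n\ge2$.

(i) For each $\gamma\in(0,1/2)$ there is a constant $C$, depending only on $\gamma$ and $\kappa$, such that

$$b_n\le Cn^{-\gamma}\Big[1+\max_{m:\ m\log m\le n}(m\log m)^\gamma B_m\Big].$$

(ii) There is a constant $C$, depending only on $\kappa$, such that

$$b_n\le Cn^{-1/2}(\log n)^{5/2}\Big[1+\max_{m\le n}m^{1/2}B_m\Big].$$

**Corollary 2.1.** Let $T$ be convex and $0<\beta<1/2$.

(i) If $B_n=O(n^{-\beta})$, in particular if $R_n=O(n^{-\beta})$, then $E|T(F_n)-T(F)|=O((\log n/n)^\beta)$.

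(ii) If $b_n\asymp n^{-\beta}$, then $\liminf_n(n\log n)^\beta B_n>0$.

The proofs are in Section 4.

**Remarks.** (i) The constants in Theorem 2.1 do not depend on $\mathcal X$ or $\mathcal F$, and depend on $F$ only through $\kappa$. Taking $\rho\equiv0$ and the supremum over $F$ compares the maximum risk of $T(F_n)$ with the global minimax risk.

(ii) The sets $U_n$ contain distributions with atoms. The results do not exclude larger gains in smaller models, such as models of smooth densities.

**Example 2.1. Power sums.** On the positive integers let $T(G)=\frac12\sum_xG\{x\}^{1+\beta}$, with $0<\beta<1/2$. This functional is the supremum of its tangent planes and has the form (1.2). Its minimax rate, uniformly in the alphabet size, is $(n\log n)^{-\beta}$ (Jiao et al., 2015, Theorems 3 and 4). On the other hand, $T(F_n)\ge n^{-\beta}/2$ always, and $T(F)$ can be arbitrarily small. Taking $\rho\equiv0$ and $\gamma>\beta$ shows that $m\log m$ in Theorem 2.1(i) cannot be replaced by a divergent sequence of smaller order.

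**Example 2.2. Distances.** Let $T(G)$ be the $L_1$-Wasserstein distance from $G$ to the uniform distribution $F$ on $[0,1]^d$, suitably scaled. For $d\ge3$, $b_n\asymp n^{-1/d}$ (see Dudley, 1969; Niles-Weed and Rigollet, 2022). Corollary 2.1(ii) recovers the lower bound $(n\log n)^{-1/d}$ of the latter paper, now for the bias alone and over a shrinking sup-norm neighborhood. The corollary applies in the same way to every bounded integral probability metric, at every $F$ where $b_n\asymp n^{-\beta}$ with $0<\beta<1/2$.

We now turn to limit distributions.

**Definition 2.3.** $T$ has *influence curve* $\phi$ at $F$ if $F\phi=0$, $\sigma^2=F\phi^2<\infty$, and for each bounded measurable $g$ with $Fg=0$,

$$T((1+\delta g)F)=T(F)+\delta F(g\phi)+o(\delta)\quad\text{as }\delta\downarrow0 .$$

This is the pathwise differentiability of efficiency theory, restricted to linear paths. It requires no uniformity in $g$. For nonatomic $F$ it involves no discrete distribution, so by itself it says little about $T(F_n)$.

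**Theorem 2.2.** Let $T$ be convex and assume that

$$B_n=O\big(n^{-1/2}(\log n)^{-q}\big)\quad\text{for some } q>5/2. \tag{2.3}$$

(i) The limit $c=\lim_n n^{1/2}b_n$ exists and is finite.

(ii) Assume also that $T$ has influence curve $\phi$ at $F$, and put

$$W_n=n[T(F_n)-T(F)]-\sum_{i=1}^n\phi(X_i).$$

Then $W_n\ge0$ a.s., $n^{-1/2}W_n\to_p c$, and $\sup_nE\exp(an^{-1/2}W_n)<\infty$ for every $a>0$. In particular,

$$n^{1/2}[T(F_n)-T(F)]\to_d N(c,\sigma^2).$$

The proof is in Section 4.

**Remarks.** (i) Apart from the logarithm, (2.3) is necessary for locally uniform inference of the usual kind. Suppose that an estimator $t_n$ has mean squared error $O(n^{-1})$ uniformly on $U_n$, and that all limit laws of $n^{1/2}[t_n-T(G_n)]$ under sequences $G_n\in U_n$ have mean zero. Truncation to $[-3,3]$ changes its mean by $O(n^{-1})$, so $B_n=o(n^{-1/2})$. We do not know the smallest admissible $q$ in (2.3).

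(ii) If $T$ is $\rho$-Fréchet differentiable at $F$ with remainder $O(\rho/|\log\rho|^{q})$, $q>5/2$, then (2.3) holds with $t_n=T(F)+F_n\phi$. The next example shows that (2.3) can also hold when (1.1) fails.

**Example 2.3.** Let $\mathcal X=[0,1]$, let $F$ be continuous, and let $\rho$ be the sup-norm distance. Put $Q=Q(G)=\sum_xG\{x\}^2$ and

$$T_\alpha(G)=\tfrac12\Big[\int x\,dG(x)+Q(G)^\alpha\Big],\qquad 1/4<\alpha\le1/2.$$

The influence curve at $F$ is $(x-EX_1)/2$, and $b_n=n^{-\alpha}/2$.

Let $\hat Q$ be the proportion of tied pairs in the sample. It is unbiased for $Q$, with variance at most $C(Q^{3/2}n^{-1}+Qn^{-2})$. If $Q\ge n^{-2}$, use $|\hat Q^\alpha-Q^\alpha|\le Q^{\alpha-1}|\hat Q-Q|$. If $Q<n^{-2}$, use $E\hat Q^\alpha\le Q^\alpha$. In both cases

$$E_G|\hat Q^\alpha-Q^\alpha|\le C\big(Q^{\alpha-1/4}n^{-1/2}+n^{-2\alpha}\big).$$

On $U_n$ every atom has mass at most $2n^{-1/2}$, so $Q\le2n^{-1/2}$. Hence (2.3) holds, and $R_n=O(n^{-1/2})$.

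The functional $T_{1/2}$ is convex, since $Q^{1/2}$ is the supremum of $Gw$ over finitely supported $w$ with $\sum_xw(x)^2\le1$. Theorem 2.2 applies with $c=1/2$. For $T_{1/3}$ the plug-in error has order $n^{-1/3}$. Thus convexity cannot be dropped from Theorem 2.1 or Theorem 2.2.

## 3. The jackknife

Theorem 2.2 determines the order of the bias, and therefore the jackknife that removes it. Let $k=\lfloor n/4\rfloor$. For a subset $I\subset\{1,\ldots,n\}$ of size $k$, let $F_I$ be the empirical distribution of $\{X_i:i\in I\}$, and write $\operatorname{ave}_I$ for the average over all such subsets. Define

$$\bar T=\operatorname{ave}_IT(F_I),\qquad \hat\theta_J=2T(F_n)-\bar T,\qquad s^2=\frac{nk}{n-k}\operatorname{ave}_I[T(F_I)-\bar T]^2 .$$

Here $\hat\theta_J$ is a generalized jackknife in the sense of Schucany, Gray and Owen (1971), and $s^2$ is a delete-$d$ variance estimator (Shao and Wu, 1989). Neither requires knowledge of $\phi$, $c$ or $\rho$.

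**Theorem 3.1.** Let $T$ be convex and assume (2.3).

(i) $E\hat\theta_J-T(F)=o(n^{-1/2})$.

(ii) If $T$ has influence curve $\phi$ at $F$ with $\sigma^2>0$, then

$$nE[\hat\theta_J-T(F)-F_n\phi]^2\to0,\qquad s^2\to_p\sigma^2,\qquad n^{1/2}[\hat\theta_J-T(F)]/s\to_dN(0,1).$$

**Proof.** The bias is $2b_n-b_k$, so (i) follows from Theorem 2.2(i).

For (ii), write $r_n=W_n/n-cn^{-1/2}$, and let $r_I$ be $r_k$ computed on the subsample $I$. Theorem 2.2(ii) gives $nEr_n^2\to0$. Since $\operatorname{ave}_IF_I\phi=F_n\phi$,

$$\hat\theta_J-T(F)-F_n\phi=c(2n^{-1/2}-k^{-1/2})+2r_n-\bar r,\qquad \bar r=\operatorname{ave}_Ir_I .$$

The first assertion follows from $E\bar r^2\le Er_k^2$.

Next, $T(F_I)-\bar T=(F_I\phi-F_n\phi)+(r_I-\bar r)$. The variance formula for sampling without replacement gives

$$\frac{nk}{n-k}\operatorname{ave}_I(F_I\phi-F_n\phi)^2=\frac1{n-1}\sum_{i=1}^n[\phi(X_i)-F_n\phi]^2\to\sigma^2\quad a.s.$$

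Also $E\operatorname{ave}_I(r_I-\bar r)^2\le Er_k^2=o(n^{-1})$. The Cauchy–Schwarz inequality now gives $s^2\to_p\sigma^2$, and the last assertion follows. □

Since $\phi$ is the canonical gradient of $T$ in the nonparametric model, the first assertion of (ii) means that $\hat\theta_J$ is regular and asymptotically efficient at $F$, relative to the paths of Definition 2.3 (van der Vaart, 1998, Lemma 25.23).

**Theorem 3.2.** Under the conditions of Theorem 3.1(ii),

$$\limsup_{n\to\infty}\frac{n^{1/2}[\hat\theta_J-T(F)]}{\sigma(2\log\log n)^{1/2}}=1\quad a.s.,$$

and the same holds with $T(F_n)$ in place of $\hat\theta_J$.

**Proof.** Fix $\varepsilon>0$. For large $j$, put $l=\lceil\varepsilon\log j\rceil$ and $p=\lfloor2^j/l\rfloor$. For $n\ge2^j$, let $M_n$ be the U-statistic of $X_1,\ldots,X_n$ with kernel $W_p/p$. Since $p\le k$, convexity gives

$$0\le T(F_n)-T(F)-F_n\phi\le\bar T-T(F)-F_n\phi\le M_n\quad a.s. \tag{3.1}$$

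The sequence $M_n$ is a reverse martingale, and $M_{2^j}$ is a conditional expectation of the mean of $l$ independent copies of $W_p/p$. By the inequalities of Doob and Jensen, with $a=4/\varepsilon$,

$$P\Big\{\sup_{n\ge2^j}M_n>(c+1)p^{-1/2}\Big\}\le\big[e^{-a(c+1)}E\exp(ap^{-1/2}W_p)\big]^l .$$

The expectation tends to $e^{ac}$ by Theorem 2.2(ii). So for large $j$ the bound is at most $e^{-al/2}\le j^{-2}$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and $2^j\le n<2^{j+1}$,

$$M_n\le(c+1)(3\varepsilon n^{-1}\log\log n)^{1/2}.$$

Since $\varepsilon$ is arbitrary, both remainders in (3.1) are $o((n^{-1}\log\log n)^{1/2})$ a.s. The Hartman–Wintner LIL for $F_n\phi$ completes the proof. □

**Example 3.1** (Continuation of Example 2.3). For $T_{1/2}$, the ordinary delete-one jackknife estimator has bias $\frac12[n^{1/2}-(n-1)^{1/2}]\sim\frac14n^{-1/2}$. It removes only half of the bias, and normal intervals centered at it have the wrong limiting coverage. Intervals centered at $\hat\theta_J$ have the correct one.

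## 4. Proofs

The Efron–Stein and bounded differences inequalities are used as stated in Boucheron, Lugosi and Massart (2013, Theorems 3.1 and 6.2). In Lemmas 4.1–4.3, $C$ denotes an absolute constant.

For a finite measure $\mu$ with total mass $|\mu|$, write $\bar\mu=\mu/|\mu|$ and

$$S(\mu)=\sup_{f\in\mathcal F}\int[f-T(F)]\,d\mu=|\mu|\,[T(\bar\mu)-T(F)],\qquad S(0)=0.$$

The map $S$ is positively homogeneous and subadditive, and $S(F)=0$. Hence

$$S(\mu+yF)\le S(\mu)\quad\text{for }y\ge0. \tag{4.1}$$

Let $\Pi_\lambda=\sum_{i\le Y}\delta_{X_i}$, where $Y$ is Poisson with mean $\lambda$ and independent of the $X_i$. Put

$$\psi(\lambda)=ES(\Pi_\lambda)=\lambda Eb_{Y+1},\qquad \chi(\lambda)=ES(\Pi_\lambda+\lambda F).$$

Then $0\le\chi(\lambda)\le\psi(\lambda)\le2\lambda$. For $0<\gamma\le1/2$ define

$$a_\gamma(\lambda)=\lambda^{\gamma-1}\psi(\lambda),\qquad A_\gamma(x)=\sup_{0<\lambda\le x}a_\gamma(\lambda)\le2x^\gamma .$$

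When $\lambda=n/2$ we have $P\{Y<n\}\ge1/2$. Since $b_n$ is nonincreasing,

$$b_n\le2(n/2)^{-\gamma}A_\gamma(n). \tag{4.2}$$

For an integer $m\ge2$, set

$$L=\lceil6\log m\rceil,\qquad \Lambda=\frac{L}{22m},\qquad h=h_m=\frac{\Lambda}{36L^2}=\frac1{792\,mL}.$$

**Lemma 4.1.** Let $\tau_0$ be a finite signed measure on $[0,h]$ with $\int d\tau_0=\int w\,d\tau_0=0$. There is a finitely supported signed measure $\tau$ on $[h,\Lambda]$ with the same moments of orders $0,\ldots,L$, such that

$$\int w^2\,d|\tau|\le C_0\int w^2\,d|\tau_0|,$$

where $C_0$ is an absolute constant.

**Proof.** Define the polynomial $\omega$ of degree $L-1$ by

$$\omega(\Lambda\sin^2x)=\frac{\sin^2Lx}{L^2\sin^2x}.$$

Then $\omega(0)=1$ and $0\le\omega(w)\le\min(1,36h/w)$ on $[0,\Lambda]$.

Let $\|\cdot\|$ be the sup norm on $[0,\Lambda]$. For a polynomial $P$ of degree at most $3L$, Markov's polynomial inequality gives $\|P'\|\le\|P\|/(2h)$. It follows that $\|P''\|\le\|P\|/(2h)^2$, that $\|P\|\le2\sup_{[h,\Lambda]}|P|$, and that $\omega^2\ge1/2$ on $[0,h]$.

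Let $p$ have degree at most $L$. Differentiating the quotient $p=(p\omega^2)/\omega^2$ twice gives $|p''|\le Ch^{-2}\sup_{[h,\Lambda]}|p\omega^2|$ on $[0,h]$. By Taylor's formula,

$$\Big|\int p\,d\tau_0\Big|\le M\sup_{[h,\Lambda]}|p\omega^2|,\qquad M=Ch^{-2}\int w^2\,d|\tau_0| .$$

The functions $p\omega^2$ form a finite-dimensional subspace of $C[h,\Lambda]$. The unit ball of its dual is the convex hull of the point evaluations and their negatives. So there is a finitely supported $\tau'$ on $[h,\Lambda]$, of total variation at most $M$, with $\int p\omega^2\,d\tau'=\int p\,d\tau_0$ for all such $p$. Take $\tau=\omega^2\tau'$ and use $w^2\omega^2\le(36h)^2$. □

We next define the random populations. Let $\pi$ be a finitely supported measure on $[0,\Lambda]$. Let $\{w_i\}$ be a Poisson process on $(0,\Lambda]$ with intensity $w^{-1}\pi(dw)$, and let $Z_i$ be i.i.d. from $F$, independent of it. Put

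$$\mu_\pi=\pi\{0\}F+\sum_iw_i\delta_{Z_i},\qquad \Phi(\pi)=ES(\mu_\pi),$$

$$\lambda_\pi(x)=\int_{w>x}w^{-1}\pi(dw),\qquad J(\pi)=\int_0^\infty\lambda_\pi(x)^{1/2}\,dx .$$

Both $\Phi$ and $J$ are subadditive in $\pi$. We have the layer representation

$$\sum_iw_i\delta_{Z_i}=\int_0^\infty\sum_{i:\,w_i>x}\delta_{Z_i}\,dx, \tag{4.3}$$

whose integrand is a step function of $x$. Therefore

$$\Phi(\pi)\le\int_0^\infty\psi(\lambda_\pi(x))\,dx. \tag{4.4}$$

**Lemma 4.2.** There is an $m_0$, depending only on $\kappa$, such that the following holds for $m\ge m_0$. Let $\pi_0,\pi_1$ be finitely supported probability measures on $[0,\Lambda]$ with the same moments up to order $L$, and suppose that $J(\pi_j)^2\le(400\,m\log m)^{-1}$ for $j=0,1$. Then

$$|\Phi(\pi_1)-\Phi(\pi_0)|\le2B_m+C/m .$$

**Proof.** Let $\pi$ be either measure, and write $\mu=\mu_\pi$ and $J=J(\pi)$.

*Step 1: $\bar\mu$ is usually in $U_m$.* For a nonincreasing function $u\ge0$ we have $xu(x)^{1/2}\le\int_0^xu^{1/2}$, and hence

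$$\int_0^\infty2xu(x)\,dx\le\Big(\int_0^\infty u^{1/2}\Big)^2 .$$

Applying this to $\lambda_\pi$ shows that $|\mu|$, which has mean one, has variance

$$v=\int w\,d\pi\le J^2\le1/m.$$

Applying it to $N(x)=\#\{i:w_i>x\}$ gives $\sum_iw_i^2\le D^2$, where $D=\int_0^\Lambda N(x)^{1/2}dx$.

Condition on the weights. By (4.3) and (2.1), the variable $|\mu|\rho(\bar\mu,F)$ has conditional mean at most $\kappa D$. Changing $Z_i$ changes it by at most $2w_i$. So, with probability at least $1-1/m$,

$$|\mu|\rho(\bar\mu,F)\le[\kappa+(2\log m)^{1/2}]D .$$

A Poisson variable $Y$ with mean $\lambda$ satisfies $(EY^p)^{1/p}\le\lambda+p$ for integers $p\ge1$, by induction from $EY^p=\lambda E(Y+1)^{p-1}$. Minkowski's inequality gives $(ED^{2L})^{1/(2L)}\le J+\Lambda L^{1/2}$. Thus $D\le e(J+\Lambda L^{1/2})$ with probability at least $1-e^{-2L}\ge1-1/m$.

If these two events hold and $|\mu|\ge1/2$, then

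$$\rho(\bar\mu,F)\le2e[\kappa+(2\log m)^{1/2}](J+\Lambda L^{1/2})\le m^{-1/2}$$

for $m\ge m_0$, because $2e\sqrt2/20<1$. Finally, $x\le6(x-1)^2$ whenever $|x-1|\ge1/2$. Hence

$$E\big[|\mu|;\ \bar\mu\notin U_m\big]\le3/m+6v\le9/m. \tag{4.5}$$

*Step 2: $\Phi(\pi)$ is nearly the mean of a statistic.* Choose $t_m$ with bias at most $B_m+1/m$ on $U_m$. Given $\mu$, let $\xi$ be a Poisson process with intensity $2m\mu$. If $|\xi|\ge m$, let $\bar t(\xi)$ be the average of $t_m$ over all ordered selections of $m$ of its points without replacement, counted with multiplicity. Put

$$H(\xi)=\frac{|\xi|}{2m}\,[\bar t(\xi)-T(F)]\quad\text{if }|\xi|\ge m,\qquad H(\xi)=0\quad\text{otherwise}.$$

The count $|\xi|$ has mean $2m$ and variance $2m+4m^2v\le6m$. So $P\{|\xi|<m\}\le6/m$ and $EH^2\le C$. Given $\mu$ and $|\xi|$, the points are i.i.d. from $\bar\mu$. Therefore

$$\big|E(H\mid\mu)-|\mu|[E_{\bar\mu}t_m-T(F)]\big|\le2P\{|\xi|<m\mid\mu\}.$$

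Together with (4.5), this gives

$$|EH-\Phi(\pi)|\le B_m+C/m. \tag{4.6}$$

*Step 3: the two laws of $\xi$ are close.* The atom $Z_i$ is sampled a Poisson number of times, with mean $2mw_i$. By the marking theorem, $\xi$ is distributed as $\sum_{k\ge1}k\,\Pi^{(k)}$, where the $\Pi^{(k)}$ are independent Poisson processes with intensities $y_k(\pi)F$ and

$$y_k(\pi)=\frac{2m}{k}\int e^{-2mw}\frac{(2mw)^{k-1}}{(k-1)!}\,\pi(dw).$$

For $k=1$ this includes the contribution of $\pi\{0\}F$. Expand the exponential and use the matching moments:

$$\sum_k|y_k(\pi_1)-y_k(\pi_0)|\le4m\sum_{l>L}\frac{(4m\Lambda)^l}{l!}\le4m\,e^{-L+4em\Lambda}\le4m\,e^{-L/2}\le4m^{-2}.$$

The two versions of $\xi$ can thus be coupled to agree except with probability $4m^{-2}$. By the Cauchy–Schwarz inequality, the two values of $EH$ differ by at most $C/m$. Now apply (4.6). □

The next lemma is the recursion on which the theorems rest. For $K\ge1$ and $N\ge K/h_{m_0}$, let $m(N,K)$ be the largest $m$ with $Nh_m\ge K$. This $m$ is at least $m_0$ and satisfies

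$$m\log m\le N\le CKm\log m. \tag{4.7}$$

**Lemma 4.3.** There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, $N\ge K/h_{m_0}$, $m=m(N,K)$, $N/64\le N'\le N/8$ and $0<\gamma\le1/2$. Then

$$\frac{\psi(N)}N\le\frac{\chi(N')}{(NN')^{1/2}}+CK^{-1/2}N^{-\gamma}A_\gamma(N/8)+2B_m+\frac Cm. \tag{4.8}$$

**Proof.** With $m$ fixed, increasing $K$ strengthens (4.8), so we may assume that $K=Nh$. Put $z=9C_0K^{-2}$, and take $K_0\ge16$ so large that $z\le1$. Then

$$\eta=[(1+z)N'/N]^{1/2}\in[1/8,1/2].$$

The signed measure

$$\tau_0=\delta_{1/N}-\eta\,\delta_{1/(\eta N)}-(1-\eta)\delta_0$$

is supported in $[0,h]$ and annihilates affine functions. Also $\int(w/h)^2d|\tau_0|\le9K^{-2}$.

Let $\tau$ be given by Lemma 4.1, so that $\int(w/h)^2d|\tau|\le z$. Its positive and negative parts have equal mass, at most $z$. Add the same multiple of $\delta_h$ to $\tau^+$ and $\tau^-$ to obtain measures $\nu_0$ and $\nu_1$, respectively, of mass exactly $z$. They live on $[h,\Lambda]$ and satisfy $\int(w/h)^2d\nu_j\le2z$. The probability measures

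$$\pi_1=\frac{\delta_{1/N}+\nu_1}{1+z},\qquad \pi_0=\frac{(1-\eta)\delta_0+\eta\,\delta_{1/(\eta N)}+\nu_0}{1+z}$$

have the same moments up to order $L$, since $\pi_1-\pi_0=(\tau_0-\tau)/(1+z)$.

For $\nu=\nu_j/(1+z)$ we have

$$\lambda_\nu(x)\le(2z/h)\min\{1,(h/x)^3\}\le N/8 .$$

Therefore

$$\int_0^\infty\lambda_\nu(x)^{1-\gamma}dx\le3(2z)^{1-\gamma}h^\gamma\le CK^{3\gamma-2}N^{-\gamma}\le CK^{-1/2}N^{-\gamma}. \tag{4.9}$$

Now $J(\delta_{1/N})=J(\eta\delta_{1/(\eta N)})=N^{-1/2}$. So (4.9) with $\gamma=1/2$ gives $J(\pi_j)\le2N^{-1/2}$ if $K_0$ is large. As $N=792KmL$, Lemma 4.2 applies. It remains to bound $\Phi(\pi_1)$ from below and $\Phi(\pi_0)$ from above.

The measure $\pi_1$ lives on $[1/N,\Lambda]$. Attach i.i.d. marks $\zeta_i$ to the points of $\Pi_N$, with $P\{\zeta_i=w\}=\pi_1\{w\}/(Nw)$ for $w>0$ and the remaining probability at zero. Then $E\zeta_i=1/N$, and $\sum_i\zeta_i\delta_{X_i}$ is distributed as $\mu_{\pi_1}$. Jensen's inequality in the marks gives

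$$\Phi(\pi_1)\ge\psi(N)/N .$$

The part of $\mu_{\pi_0}$ not generated by $\nu_0$ is distributed as $(\eta N)^{-1}(\Pi_{N'}+yF)$, with $y=N'(1-\eta)/\eta\ge N'$. By (4.1), its contribution to $\Phi(\pi_0)$ is at most

$$\chi(N')/(\eta N)\le\chi(N')/(NN')^{1/2}.$$

For $\lambda\le N/8$ we have $\psi(\lambda)\le A_\gamma(N/8)\lambda^{1-\gamma}$. So by (4.4) and (4.9), the contribution of $\nu_0$ is at most $CK^{-1/2}N^{-\gamma}A_\gamma(N/8)$. This proves (4.8). □

**Proof of Theorem 2.1.** (i) Take $N'=N/8$ in (4.8), multiply by $N^\gamma$ and use $\chi\le\psi$:

$$a_\gamma(N)\le(8^{\gamma-1/2}+CK^{-1/2})A_\gamma(N/8)+CN^\gamma(B_m+1/m). \tag{4.10}$$

Since $\gamma<1/2$, we can fix $K$ so that the first coefficient is less than one. Let $N_0=K/h_{m_0}$ and $N_0\le x\le y$. Either $A_\gamma(y)=A_\gamma(x)$, or $A_\gamma(y)$ is the supremum of $a_\gamma$ on $[x,y]$. In the second case the first term on the right of (4.10) can be absorbed on the left. In both cases,

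$$A_\gamma(y)\le A_\gamma(x)+C\sup_{x\le N\le y}N^\gamma\big[B_{m(N,K)}+1/m(N,K)\big], \tag{4.11}$$

where $C$ now depends on $\gamma$. For $n\ge N_0$, take $x=N_0$ and $y=n$, and apply (4.7) and (4.2). For $n<N_0$, use $b_n\le2$.

(ii) Let $A=A_{1/2}$, $K=K_0+(\log n)^2$ and $M=1+\max_{m\le n}m^{1/2}B_m$. We have $A(K/h_{m_0})\le C\log n$. Hence (4.10) with $\gamma=1/2$ and (4.7) give, for all $0<N\le n$,

$$A(N)\le(1+C/\log n)A(N/8)+C(\log n)^{3/2}M .$$

Iterate $\lceil\log_8n\rceil$ times and use $A(1)\le2$. This gives $A(n)\le C(\log n)^{5/2}M$, and (4.2) completes the proof. □

**Proof of Corollary 2.1.** Fix $\gamma\in(\beta,1/2)$. If $m\log m\le n$, then $(m\log m)^\gamma m^{-\beta}\le n^{\gamma-\beta}(\log n)^\beta$. So (i) follows from Theorem 2.1(i) and (2.2).

For (ii), let $Y$ be Poisson with mean $\lambda$. Jensen's inequality and $E(Y+1)^{-1}\le1/\lambda$ give

$$(\lambda+1)^{-\beta}\le E(Y+1)^{-\beta}\le\lambda^{-\beta}.$$

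Hence $A_\gamma(x)\asymp x^{\gamma-\beta}$ for $x\ge1$. Choose $D$ with $A_\gamma(Dx)\ge2A_\gamma(x)$ for all $x\ge1$. Apply (4.11) with $x=K/h_n$ and $y=Dx$. For $N\ge x$ we have $m(N,K)\ge n$, so $x^{-\beta}\le C(B_n+1/n)$. Since $x\asymp n\log n$, the result follows. □

**Proof of Theorem 2.2(i).** Write $a=a_{1/2}$, $A=A_{1/2}$ and $\varepsilon=(q-5/2)/2$. For large $N$, take $K=(\log N)^{2+2\varepsilon}$. By (4.7), $\log m\sim\log N$, and (2.3) gives

$$N^{1/2}(B_m+1/m)\le C(\log N)^{3/2+\varepsilon-q}=C(\log N)^{-1-\varepsilon}.$$

Thus (4.8) yields, for $N/64\le N'\le N/8$,

$$a(N)\le\chi(N')/N'^{1/2}+C(\log N)^{-1-\varepsilon}[1+A(N/8)]. \tag{4.12}$$

The first term on the right is at most $a(N')$. So for large $j$,

$$1+A(8^{j+1})\le(1+Cj^{-1-\varepsilon})[1+A(8^j)],$$

and $A$ is bounded.

Every ratio $N/\lambda\ge8$ is a product of factors in $[8,64]$. Repeated use of (4.12) therefore gives

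$$a(N)\le a(\lambda)+C(\log\lambda)^{-\varepsilon}$$

for large $\lambda$ and all $N\ge8\lambda$. Hence $\limsup a\le\liminf a$, and $a$ has a finite limit $c$. Using (4.12) and $\chi\le\psi$ once more, we obtain

$$\lim_{\lambda\to\infty}\lambda^{-1/2}\psi(\lambda)=\lim_{\lambda\to\infty}\lambda^{-1/2}\chi(\lambda)=c. \tag{4.13}$$

Fix $\delta\in(0,1)$. By Chebyshev's inequality and the monotonicity of $b_n$, the quantity $\psi(\lambda)/\lambda=Eb_{Y+1}$ is at least $b_n-O(1/n)$ for $\lambda=(1-\delta)n$, and at most $b_n+O(1/n)$ for $\lambda=(1+\delta)n$. Letting $n\to\infty$ and then $\delta\to0$ gives $n^{1/2}b_n\to c$. □

For part (ii), we first identify $\phi$. Choose $f_j\in\mathcal F$ with $Ff_j\to T(F)$, converging weakly in $L_2(F)$ to some $f^*$ with $|f^*|\le1$. Then

$$T((1+\delta g)F)\ge T(F)+\delta F(gf^*).$$

Using both $g$ and $-g$ shows that $\phi=f^*-T(F)$ a.e. We may therefore assume $|\phi|\le2$. By Mazur's lemma, some convex combinations of the $f_j$ converge to $f^*$ a.e. So $T(F_n)\ge F_nf^*$ a.s., that is, $W_n\ge0$ a.s.

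**Lemma 4.4.** Assume the conditions of Theorem 2.2(ii), and let $G_n=(F_n+F)/2$. With probability one, every sequence $f_n\in\mathcal F$ with $T(G_n)-G_nf_n\to0$ satisfies $\operatorname{Var}_{G_n}(f_n-\phi)\to0$.

**Proof.** Choose estimators $t_m$ with bias at most $e_m=o(m^{-1/2})$ on $U_m$. There is a countable algebra $\mathcal A_0$ such that $\phi,t_1,t_2,\ldots$ are measurable with respect to the appropriate powers of $\sigma(\mathcal A_0)$. For each function $t$ in this list, of $m$ variables say, choose $t^{(j)}$ with $F^m|t-t^{(j)}|\to0$, each a finite linear combination of indicators of rectangles with sides in $\mathcal A_0$.

Almost surely, all of the following hold:

- $\rho(G_n,F)\to0$, by (2.1) and the bounded differences inequality;
- $\liminf T(G_n)\ge T(F)$, $G_n\phi\to0$, and $G_n(A)\to F(A)$ for all $A\in\mathcal A_0$, by the strong law;
- $G_n^m|t-t^{(j)}|\to F^m|t-t^{(j)}|$ for all $t$ in the list and all $j$, by the strong law for bounded V-statistics.

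Fix such a realization. Put $u_n=f_n-\phi$, and suppose that $\operatorname{Var}_{G_n}(u_n)\ge\varepsilon>0$ along a subsequence. Let $g_n=(u_n-G_nu_n)/6$, so that $|g_n|\le1$.

Along a further subsequence, $\int_Ag_n\,dG_n$ converges for each $A\in\mathcal A_0$. The limit is additive in $A$ and bounded in absolute value by $F(A)$. So it equals $\int_Ag\,dF$ for some $g$ with $|g|\le1$ and $Fg=0$.

Fix $m$, and put $\delta=m^{-1/2}/2$, $H_n=(1+\delta g_n)G_n$ and $H=(1+\delta g)F$. Then $H_n(A)\to H(A)$ on $\mathcal A_0$, while $H_n\le2G_n$ and $H\le2F$. Approximation by the $t^{(j)}$ gives $E_{H_n}t_m\to E_Ht_m$ and $H_n\phi\to H\phi$. Moreover $H\in U_m$, and $H_n\in U_m$ for large $n$. Therefore

$$\limsup_nT(H_n)\le T(H)+2e_m .$$

On the other hand,

$$T(H_n)\ge H_nf_n=G_nf_n+(H_n\phi-G_n\phi)+\delta\operatorname{Var}_{G_n}(u_n)/6 .$$

Combining the two displays gives

$$T((1+\delta g)F)-T(F)-\delta F(g\phi)\ge\delta\varepsilon/6-2e_m .$$

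The function $g$ does not depend on $m$, and $e_m=o(\delta)$. Letting $m\to\infty$ contradicts Definition 2.3. □

**Proof of Theorem 2.2(ii).** Write $W_n=V_n+\Gamma_n$, where

$$V_n=S(nF_n+nF)-\sum_{i=1}^n\phi(X_i),\qquad \Gamma_n=S(nF_n)-S(nF_n+nF).$$

By (4.1), $\Gamma_n\ge0$. Hence $0\le EV_n\le nb_n=(c+o(1))n^{1/2}$.

For a matching lower bound, let $\lambda=n+n^{2/3}$ and $\Pi_\lambda=\sum_{i\le Y}\delta_{X_i}$. On $\{Y\ge n\}$,

$$S(\Pi_\lambda+\lambda F)\le S(nF_n+nF)+S\Big(\sum_{n<i\le Y}\delta_{X_i}\Big).$$

On $\{Y<n\}$, an event of probability at most $\exp(-n^{1/3}/4)$, the left side is at most $2n$. Part (i) gives $jb_j\le Cj^{1/2}$ for all $j$, so

$$\chi(\lambda)\le EV_n+CE(Y-n)_+^{1/2}+o(1)=EV_n+O(n^{1/3}).$$

By (4.13), $n^{-1/2}EV_n\to c$, and therefore $n^{-1/2}E\Gamma_n\to0$.

It remains to show that $\operatorname{Var}V_n=o(n)$. We use the Efron–Stein inequality, as del Barrio and Loubes (2019) did for transport costs. Note that

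$$V_n=\sup_{f\in\mathcal F}\Big[\sum_{i=1}^n(f-\phi)(X_i)+nFf\Big]-2nT(F).$$

For each realization, choose $f_n$ within $1/n$ of this supremum, and put $u_n=f_n-\phi$. This sequence satisfies the hypothesis of Lemma 4.4. Let $V_n^{(i)}$ be $V_n$ with $X_i$ replaced by an independent copy $X_i'$. Then

$$V_n-V_n^{(i)}\le u_n(X_i)-u_n(X_i')+1/n.$$

Since $G_n\times G_n\ge(F_n\times F+F\times F_n)/4$,

$$\begin{aligned}
\frac1n\sum_{i=1}^nE\big[(V_n-V_n^{(i)})_+^2\,\big|\,X_1,\ldots,X_n\big]
&\le2\iint[u_n(x)-u_n(y)]^2\,dF_n(x)\,dF(y)+2n^{-2}\\
&\le8\operatorname{Var}_{G_n}(u_n)+2n^{-2}.
\end{aligned}$$

The left side does not involve the choice of $f_n$, is at most 36, and tends to zero a.s. by Lemma 4.4. Its expectation therefore tends to zero, and the Efron–Stein inequality gives $\operatorname{Var}V_n=o(n)$. Thus $n^{-1/2}W_n\to_pc$.

Finally, changing one observation changes $W_n$ by at most 6, and $EW_n=O(n^{1/2})$. The bounded differences inequality gives the exponential moment bound. The central limit theorem for $F_n\phi$ gives the limit $N(c,\sigma^2)$. □
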